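# Prediction with Expert Advice via Layered Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Follow the Perturbed Leader algorithm for $N$ experts that is optimal on every reward sequence in the following sense. Its regret is within a universal constant of the minimax regret of a learner who is told all the reward vectors in advance, except for their order, their signs and the arrangement of their coordinates. The algorithm therefore matches every regret bound with these symmetries. One such bound is the $O(\sqrt{\log N\sum_t\|\theta_t\|_\infty^2})$ bound of Abernethy, Lee, Sinha and Tewari, which it improves by a factor of up to $\sqrt{\log N}$. We also determine how far their equivalence between perturbation and regularization extends beyond two experts. The worst-case loss in the smoothing parameters is $\Theta(1)$ for permutation-invariant norms, $\Theta(\log\log N)$ for sign-invariant norms, and $\Theta(\log N)$ for arbitrary norms.

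## 1 Introduction

This paper concerns online linear optimization over the simplex, also known as prediction with expert advice. A learner repeatedly spreads its weight over $N$ experts, an adversary chooses their rewards, and the learner tries to earn nearly as much as the best expert. Following the current leader is unstable, so the learner must smooth its decision rule. How much smoothing is needed, and of what shape, depends on the rewards.

Follow the Regularized Leader (FTRL) smooths by a strongly convex penalty, which can be fitted to the set of possible rewards. For centrally symmetric decision and reward sets, some penalty always attains the minimax rate up to a constant (Gatmiry et al., 2024, sharpening Srebro et al., 2011). The penalty has to be designed for a reward set known beforehand.

Follow the Perturbed Leader (FTPL) smooths by adding noise to the cumulative rewards (Hannan, 1957; Kalai and Vempala, 2005). Abernethy et al. (2014) placed both methods in one framework. Their Theorem 8 shows that Gaussian noise with an adaptive scale achieves
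$$\mathrm{Regret}\le 4\sqrt{\Big(1+\sum_t\|\theta_t\|_\infty^2\Big)\log N}\tag{1}$$
for rewards $\theta_t\in[-1,1]^N$. Their Theorem 5 shows that, for two experts, every regularizer is equivalent to a perturbation.

We improve on (1) by adapting the shape of the noise as well as its scale. The right side of (1) does not change if we reorder the rounds, negate a reward vector, or permute the coordinates of any one reward vector. Our main result, Theorem 5, gives a single FTPL algorithm that matches *every* achievable bound with these symmetries, up to a universal constant. It needs no horizon, range or norm as input. There are dense sequences on which it guarantees regret $32\sqrt T$ while (1) is of order $\sqrt{T\log N}$.

Earlier work treats particular reward geometries. Kwon and Perchet (2016) obtained the optimal rate $\sqrt{T\log s}$ for $s$-sparse gains, and Barman et al. (2018) designed regularizers for other structured sets. Cutkosky (2019) adapted to a whole range of $\ell_p$ norms at once. Bounds that track individual experts or the learner's own weights, such as small-loss and variance bounds (de Rooij et al., 2014), lack the symmetries above and are not comparable with ours. We have not optimized constants, and for the $\ell_\infty$ norm alone ours is larger than the one in (1).

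Our second subject is the equivalence of the two methods. With more experts, exact equivalence fails (Hofbauer and Sandholm, 2002; Kim and Tewari, 2019). Li et al. (2024) restore it for separable regularizers by letting the noise law depend on the current cumulative rewards. On combinatorial decision sets, Cohen and Hazan (2015) and Negrea et al. (2026) prove lower bounds for specific families of i.i.d. noise. In Section 4 we compare the best perturbation with the best regularizer on the simplex, and find the exact order of the worst gap for three classes of norms. Our lower bounds allow arbitrarily correlated noise.

## 2 Preliminaries

### 2.1 Online Linear Optimization

Let $N\ge2$. On round $t=1,\dots,T$ the learner plays $w_t$ in the simplex $\Delta^N$, and the adversary then reveals $\theta_t\in\mathbb R^N$. Put $\Theta_t=\sum_{s\le t}\theta_s$, and let $\Phi(\Theta)=\max_i\Theta_i$ be the baseline potential. Then
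$$\mathrm{Regret}=\Phi(\Theta_T)-\sum_{t=1}^T\langle w_t,\theta_t\rangle .$$
We identify FTPL with its expected action, so on a fixed sequence its regret is the expected regret of the sampled version.

For a convex $\Psi$, the Bregman divergence is $D_\Psi(\Theta+\theta,\Theta)=\Psi(\Theta+\theta)-\Psi(\Theta)-\langle\nabla\Psi(\Theta),\theta\rangle$. Where $\Psi$ is not differentiable, $\nabla\Psi$ denotes the subgradient that the learner plays. The following identity is a telescoping sum.

**Lemma 1** (Abernethy et al., 2014, Lemma 2). *If $w_t=\nabla\Phi_t(\Theta_{t-1})$ and $\Phi_0=\Phi$, then*
$$\mathrm{Regret}=\underbrace{\Phi(\Theta_T)-\Phi_T(\Theta_T)}_{\text{underestimation}}+\sum_{t=1}^T\Big(\underbrace{\Phi_t(\Theta_{t-1})-\Phi_{t-1}(\Theta_{t-1})}_{\text{overestimation}}+\underbrace{D_{\Phi_t}(\Theta_t,\Theta_{t-1})}_{\text{divergence}}\Big).$$

**Definition 2.** The *orbit* of $\theta_{1:T}=(\theta_1,\dots,\theta_T)$ is the set of sequences obtained by reordering the vectors, multiplying each by $\pm1$, and permuting the coordinates of each one separately. The *orbit value* $V(\theta_{1:T})$ is the smallest worst-case regret over this orbit, achievable by a learner who knows the orbit.

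If some learner guarantees $\mathrm{Regret}\le F(\theta_{1:T})$ and $F$ is constant on orbits, then $V\le F$. This remains true if the learner is tuned using the orbit.

### 2.2 Smoothing Parameters

**Definition 3** (after Beck and Teboulle, 2012). A differentiable convex $\Psi$ is a *smoothing with parameters $(\alpha,\beta)$* for a norm $\|\cdot\|$ if
$$\sup(\Psi-\Phi)+\sup(\Phi-\Psi)\le\alpha\qquad\text{and}\qquad D_\Psi(\Theta+\theta,\Theta)\le\tfrac\beta2\|\theta\|^2\quad\text{for all }\Theta,\theta.$$

By Lemma 1, the potential $\eta\Psi(\cdot/\eta)$ has regret at most $\alpha\eta+\frac{\beta}{2\eta}\sum_t\|\theta_t\|^2$. With the best $\eta$ this is
$$\sqrt{2\alpha\beta\sum_t\|\theta_t\|^2}.\tag{2}$$
Every smoothing is the potential of an FTRL algorithm, whose regularizer is the conjugate $\Psi^\star$. FTPL corresponds to the special form $\Psi=\mathbb E\,\Phi(\cdot+u)$ for a random vector $u$.

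For a given norm, let $\kappa_R$ be the infimum of $\alpha\beta$ over all smoothings, and let $\kappa_P$ be the infimum over those of FTPL form. Thus $\kappa_R\le\kappa_P$.

## 3 Online Linear Optimization via Layered Smoothing

### 3.1 Algorithm

Let $L=\lfloor\log_2\log_2N\rfloor$ and $K_l=2^{2^l}$, so that $K_{l+1}=K_l^2$ and $K_L\le N<K_{L+1}$. For each *layer* $l=0,\dots,L$, define the *spread*
$$d_l(\theta)=\big(\text{the }(K_l/2)\text{-th largest coordinate of }\theta\big)-\big(\text{the }(K_l/2)\text{-th smallest}\big).$$
Then $d_0\ge\dots\ge d_L\ge0$, and $d_0(\theta)$ is the range of $\theta$.

**Definition 4** (Layered smoothing). Let $\eta\in[0,\infty)^{L+1}$, and let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Set
$$u_i=\sum_{l=0}^L\eta_l\log\frac{1+K_l^{-3}}{U_i+K_l^{-3}},\qquad \tilde\Phi_\eta(\Theta)=\mathbb E\,\Phi(\Theta+u).$$

Layer $l$ resembles exponential noise, cut off at a height that suffices to stabilize a contest among about $K_l^2$ experts. Since $1+K_l^3\le9^{2^l}$,
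$$0\le\log\frac{1+K_l^{-3}}{U_i+K_l^{-3}}\le2^l\log9.\tag{3}$$

> **Algorithm 1: Layered FTPL**
>
> Initialize $\eta_{1,l}=0$ for every layer $l$. For $t=1,2,\dots$:
>
> 1. Follow a leader of $\Theta_{t-1}+u$, where $u$ has scales $\eta_t$. That is, $w_t=\nabla\tilde\Phi_{\eta_t}(\Theta_{t-1})$.
> 2. Observe $\theta_t$ and compute, with $0/0=0$,
> $$\delta_t=\max_l\frac{d_l(\theta_t)^2}{\eta_{t,l}+d_l(\theta_t)}.$$
> Let $\ell_t$ be a maximizing layer.
> 3. Obtain $\eta_{t+1}$ from $\eta_t$ by adding $2^{-\ell_t}\delta_t$ to coordinate $\ell_t$.

A sampled round takes time $O(N\log N)$.

Several ingredients come from earlier work. Each layer applies the one-dimensional correspondence of Abernethy et al. (2014, Theorem 5) to a shifted entropy, a regularizer used by Buchbinder et al. (2014). Raising a scale by the penalty just incurred is the idea of AdaHedge (de Rooij et al., 2014). Doubly exponential scales are standard in generic chaining (Talagrand, 2005).

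### 3.2 Regret Bound

**Theorem 5.** *For every $T$ and all $\theta_1,\dots,\theta_T\in\mathbb R^N$, Algorithm 1 satisfies*
$$\mathrm{Regret}\le116\,V(\theta_{1:T}).\tag{4}$$
*Moreover, simultaneously for all $b_0,\dots,b_L>0$,*
$$\mathrm{Regret}\le11\sqrt{\Big(\sum_{l=0}^L2^lb_l^2\Big)\sum_{t=1}^T\max_l\frac{d_l(\theta_t)^2}{b_l^2}}.\tag{5}$$

**Proof.** We use Lemmas 7 and 8, which are proved below. Apply Lemma 1 with $\Phi_t=\tilde\Phi_{\eta_t}$. The noise is nonnegative, so the underestimation penalty is at most $0$. By (3), the update after round $t$ raises the potential by at most $\delta_t\log9$ at every point. By Lemma 7(ii), the divergence penalty of round $t$ is at most $5\delta_t$. Hence
$$\mathrm{Regret}\le7.2\sum_lA_l,\qquad\text{where }A_l=\sum_{t:\ell_t=l}\delta_t=2^l\eta_{T+1,l}.\tag{6}$$
Write $a_t=d_{\ell_t}(\theta_t)$. The definition of $\delta_t$ gives $\delta_t\le a_t$, and so $\eta_{t+1,\ell_t}\le\eta_{t,\ell_t}+a_t$. Thus
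$$\delta_t\le a_t\qquad\text{and}\qquad\delta_t\,\eta_{t+1,\ell_t}\le a_t^2.\tag{7}$$

*Proof of (5).* If $\ell_t=l$, then (7) gives $\eta_{t+1,l}^2-\eta_{t,l}^2\le2\eta_{t+1,l}2^{-l}\delta_t\le2^{1-l}a_t^2$. Summing over $t$ yields $A_l^2\le2^{l+1}\sum_{t:\ell_t=l}a_t^2$. By Cauchy–Schwarz,
$$\sum_lA_l\le\sqrt{2\sum_l2^lb_l^2}\ \sqrt{\sum_ta_t^2/b_{\ell_t}^2}.$$
Since $7.2\sqrt2<11$, (5) follows from (6).

*Proof of (4).* We turn the run of the algorithm into an adversary that stays in the orbit.

Fix a layer $l$ with $A_l>0$, and put $n=\lceil2^{l-1}\rceil$. Call a round with $\ell_t=l$ and $\delta_t>0$ *late* if $2^l\eta_{t+1,l}\ge A_l/2$. The $\delta_t$ of the late rounds sum to at least $A_l/2$. By (7), each late round satisfies
$$a_t^2\ge2^{-l-1}A_l\,\delta_t\ge\frac{A_l}{4n}\,\delta_t.$$
Scan the late rounds and form groups, closing a group as soon as its $\delta_t$ sum to at least $A_l/n$. There are at most $n$ groups, counting a final unclosed one. Consider a group whose $\delta_t$ sum to $\Sigma$.

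- If $\Sigma\le2A_l/n$, the last display gives $\sum a_t^2\ge\Sigma^2/8$.
- Otherwise its last round has $a_t\ge\delta_t>\Sigma/2$, and so $\sum a_t^2\ge\Sigma^2/4$.

In both cases $(\sum a_t^2)^{1/2}\ge\Sigma/\sqrt8$.

Now run the tournament of Lemma 8 on $K_L$ experts, with phases $j=2^L-1,\dots,0$. Assign the groups of layer $l\ge1$ to distinct phases $j\in[2^{l-1},2^l-1]$, and assign the group of layer $0$ to phase $0$. In phase $j$, permute each vector of the group so that its $2^j$ largest coordinates fall on one half of the survivors and its $2^j$ smallest on the other half. Since $2^j\le K_l/2$, the gap between the halves is at least $a_t$. Use all remaining vectors in the leftover rounds.

Every resulting sequence lies in the orbit, so Lemma 8 gives
$$V(\theta_{1:T})\ge\frac1{\sqrt8}\sum_{\text{groups}}\frac{\Sigma}{\sqrt8}\ge\frac1{16}\sum_lA_l .$$
Together with (6), this proves (4). ∎

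Taking all $b_l=1$ in (5) recovers the order of (1), without any bound on the rewards.

For an example with an unbounded improvement, suppose that in every round the $k$-th largest absolute reward equals $1/\log_2(2k)$, with signs and positions chosen by the adversary. Then $d_l(\theta_t)\le2^{1-l}$, and (5) with $b_l=2^{1-l}$ gives $\mathrm{Regret}\le32\sqrt T$ for every $N$. These vectors have no zero coordinate and have $\|\theta_t\|_\infty=1$, so (1) and the sparsity bounds are of order $\sqrt{T\log N}$. They also have $\|\theta_t\|_p\ge\max\{1,N^{1/p}/\log_2(2N)\}$. The usual $p$-norm bound $\sqrt{p\sum_t\|\theta_t\|_p^2}$ is therefore $\Omega(\sqrt{T\log N/\log\log N})$ for every $p\ge2$.

We turn to the divergence penalty. The next proof combines the sign pattern of the Hessian from Abernethy et al. (2014) with the hazard-rate argument of Abernethy et al. (2015).

**Lemma 6.** *Let $\eta\ne0$. Then $\tilde\Phi_\eta$ is twice continuously differentiable. At every point, its gradient $p$ and Hessian $H$ satisfy*
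$$v^\top Hv\le2\sum_iH_{ii}v_i^2\quad\text{for all }v,\qquad\eta_lH_{ii}\le p_i+K_l^{-3}\quad\text{for all }i,l.$$

**Proof.** Write $u_i=\psi(U_i)$. The function $\psi$ is smooth on $[0,1]$, and $-\psi'(x)=\sum_l\eta_l/(x+K_l^{-3})>0$. So $u_i$ has a distribution function $F$ with a bounded density $f$, which is continuous except at two points. From $1-F(\psi(x))=x$ and $f(\psi(x))=-1/\psi'(x)$ we get
$$\eta_lf\le1-F+K_l^{-3}.$$
This also holds off the support, where $f=0$.

The probability that expert $i$ leads is
$$p_i=\int f(x)\prod_{j\ne i}F(\Theta_i+x-\Theta_j)\,dx.$$
By dominated convergence, $p_i$ is continuously differentiable. It is nonincreasing in $\Theta_j$ for $j\neq i$, and it is unchanged by a common shift of all coordinates. Hence $H$ has nonpositive off-diagonal entries and zero row sums, and
$$v^\top Hv=\sum_{i<j}|H_{ij}|(v_i-v_j)^2\le2\sum_iH_{ii}v_i^2.$$

Finally, let $\tau=\max_{j\ne i}(\Theta_j+u_j)-\Theta_i$, which has no atoms. Then $p_i=\mathbb E[1-F(\tau)]$ and $H_{ii}=\mathbb Ef(\tau)$, and the second claim follows. ∎

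**Lemma 7.** *Let $\Theta,\theta\in\mathbb R^N$. Write $D=D_{\tilde\Phi_\eta}(\Theta+\theta,\Theta)$ and $d_l=d_l(\theta)$.*

*(i) If every $\eta_l$ is positive, then $D\le\frac32\max_ld_l^2/\eta_l$.*

*(ii) For every $\eta\ge0$, we have $D\le5\delta$, where $\delta=\max_ld_l^2/(\eta_l+d_l)$.*

**Proof.** Adding a constant to all coordinates of $\theta$ changes neither $D$ nor the spreads, so assume that $\theta$ has median $0$. For $k\le N/2$, give *depth* $k$ to the $k$-th largest and the $k$-th smallest coordinate. If $N$ is odd, the remaining coordinate is $0$.

Let $G_l$ be the set of coordinates with depth in $[K_l/2,K_{l+1}/2)$. Then $|\theta_i|\le d_l$ on $G_l$. Also $|G_l|\le K_l^2-K_l$, so
$$\sum_l|G_l|K_l^{-3}\le\sum_l\big(K_l^{-1}-K_{l+1}^{-1}\big)\le\tfrac12.$$

Let $\Lambda$ be a nonempty set of layers with $\eta_l>0$. Let $v$ agree with $\theta$ on $\bigcup_{l\in\Lambda}G_l$ and vanish elsewhere. By Lemma 6, at every point,
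$$v^\top Hv\le2\sum_{l\in\Lambda}\frac{d_l^2}{\eta_l}\sum_{i\in G_l}\big(p_i+K_l^{-3}\big)\le3\max_{l\in\Lambda}\frac{d_l^2}{\eta_l}.$$
Taylor's theorem gives $D_{\tilde\Phi_\eta}(\Theta+v,\Theta)\le\frac32\max_{l\in\Lambda}d_l^2/\eta_l$. Taking all layers proves (i).

For (ii), take $\Lambda=\{l:\eta_l>d_l\}$, with $v=0$ if $\Lambda$ is empty. For $l\in\Lambda$ we have $d_l^2/\eta_l\le2\delta$, so the divergence along $v$ is at most $3\delta$. If $\Lambda$ contains every layer, we are done.

Otherwise, let $l$ be the first layer outside $\Lambda$. All entries of $v'=\theta-v$ lie between the two order statistics that define $d_l$, and $d_l\le2\delta$. All subgradients of $\tilde\Phi_\eta$ lie in $\Delta^N$, so
$$D\le D_{\tilde\Phi_\eta}(\Theta+v,\Theta)+\max_iv'_i-\min_iv'_i\le5\delta.\qquad∎$$

### 3.3 Tournament Adversary

The following adversary is a weighted form of the halving argument of Ben-David et al. (2009).

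A *tournament* starts with $2^J$ surviving experts and has phases $j=J-1,\dots,0$, some of which may be empty. Phase $j$ begins by splitting the survivors into halves $S,S'$ of size $2^j$. For each round $t$ of the phase, the adversary then fixes a vector $y_t$ with
$$\min_{i\in S}y_{t,i}-\max_{i\in S'}y_{t,i}\ge a_t,$$
where the *gaps* $a_t\ge0$ are prescribed. It plays $\sigma_ty_t$, with independent uniform signs $\sigma_t$. The half with the larger average reward during the phase survives, and a fair coin breaks ties. Any leftover rounds come last and use fixed vectors with independent signs.

**Lemma 8.** *Against a tournament, every learner has expected regret at least*
$$\frac1{\sqrt8}\sum_j\Big(\sum_{t\in\text{phase }j}a_t^2\Big)^{1/2}.$$

**Proof.** The learner's expected reward is $0$. Let $I$ be the last survivor. Each phase keeps either half with probability $1/2$. So, given the history at the end of a phase, $I$ is uniform on the half just kept.

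Let $m_t\ge a_t$ be the average of $y_t$ on $S$ minus its average on $S'$. Given the history at the start of a phase, the expected reward of $I$ during that phase is $\frac12\mathbb E|\sum_t\sigma_tm_t|$. Khintchine's inequality $\mathbb E|\sum_t\sigma_tm_t|\ge(\sum_tm_t^2/2)^{1/2}$ (Szarek, 1976) bounds this below by $(\sum_ta_t^2/8)^{1/2}$. The leftover rounds contribute $0$, and the best expert earns at least as much as $I$. ∎

## 4 FTPL-FTRL Duality on the Simplex

### 4.1 Equivalence up to the Smoothing Parameters

A norm is *permutation-invariant* if permuting coordinates preserves it. It is *sign-invariant* if changing the signs of individual coordinates preserves it. For any norm, define
$$b_l=\max_{\|y\|\le1}d_l(y),\qquad B^2=\sum_{l=0}^L2^lb_l^2.$$

**Theorem 9.** *Let $g=1$ for a permutation-invariant norm, $g=1+\log_2\log_2N$ for a sign-invariant norm, and $g=\log_2N$ for an arbitrary norm. Then*
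$$\kappa_R\le\kappa_P\le7B^2\le224\,g\,\kappa_R .$$
*Without knowing the norm, Algorithm 1 satisfies*
$$\mathrm{Regret}\le11B\sqrt{\sum_t\|\theta_t\|^2}\le44\sqrt{2g\,\kappa_R\sum_t\|\theta_t\|^2}.$$
*For a permutation-invariant norm and $T\ge4\log_2N$, the minimax regret over its unit ball lies between $B\sqrt T/8$ and $4B\sqrt T$.*

**Proof.** Take $\eta_l=b_l^2$. By (3) and Lemma 7(i), $\tilde\Phi_\eta$ is a smoothing with parameters $(B^2\log9,\,3)$. This gives $\kappa_P\le7B^2$, and (2) gives the minimax upper bound. The first regret bound follows from (5). It remains to prove $B^2\le32g\kappa_R$ and the minimax lower bound.

Suppose a tournament with $J$ phases can be run inside the unit ball, with gap $c_j$ throughout phase $j$. Let $Q=\sum_jc_j^2$, and give phase $j$ exactly $\lfloor Tc_j^2/Q\rfloor$ rounds. We have $\sqrt{\lfloor x\rfloor}\ge\sqrt x-1$ and $\sum_jc_j\le\sqrt{JQ}$. By Lemma 8, the minimax regret is therefore at least
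$$\sqrt{Q/8}\,\big(\sqrt T-\sqrt J\big).\tag{8}$$
It is also at most $\sqrt{2\kappa_RT}$. Letting $T\to\infty$ shows that $Q\le16\kappa_R$.

*Permutation-invariant norms.* Take $J=2^L$. As in the proof of (4), permuting a maximizer of $d_l$ gives gap $b_l$ in each of the $\lceil2^{l-1}\rceil$ phases of layer $l$. Hence $Q\ge B^2/2$. This proves $B^2\le32\kappa_R$, and (8) gives the minimax lower bound.

*Arbitrary norms.* Use a single phase on the two extreme coordinates of a maximizer of $d_0$. This gives $b_0^2\le16\kappa_R$. Since $b_l\le b_0$, we get $B^2\le2^{L+1}b_0^2\le32\kappa_R\log_2N$.

*Sign-invariant norms.* Let $l\ge1$. A maximizer of $d_l$ has at least $K_l/2$ coordinates of absolute value at least $b_l/2$. By changing their signs, we can run a tournament on $K_l/2$ of them, with gap $b_l$ in all $2^l-1$ phases. So $2^lb_l^2\le32\kappa_R$. The previous case gives the same bound for $l=0$, and summing over layers yields $B^2\le32(L+1)\kappa_R$. ∎

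For permutation-invariant norms, then, i.i.d. noise is as good as any regularizer, up to a constant independent of $N$. Algorithm 1 matches (2) even when the norm, the regularizer and the learning rate are all chosen in hindsight.

### 4.2 Lower Bounds

The two growing factors in Theorem 9 cannot be improved. Call an FTPL algorithm *non-adaptive* if the noise law of each round is fixed before play begins. These laws may be arbitrary distributions on $\mathbb R^N$. They may vary from round to round, and they may depend on $T$ and on the norm.

**Theorem 10.** *There are constants $c,C>0$ with the following property. For every sufficiently large $N$ there are two norms on $\mathbb R^N$, the second sign-invariant, such that:*

*(i) Both norms have $\kappa_R\le C$.*

*(ii) For all $T\ge T_0(N)$, every non-adaptive FTPL algorithm has worst-case regret at least $c\sqrt{T\log N}$ on the first unit ball, and at least $c\sqrt{T\log\log N}$ on the second.*

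*By (2), the ratio $\kappa_P/\kappa_R$ is therefore $\Omega(\log N)$ for the first norm and $\Omega(\log\log N)$ for the second.*

**Proof.** See Appendix A. ∎

In both examples the rewards are supported on blocks of experts. A random block samples the experts as evenly as pairwise independent points do, which forces the noise to pay separately for every block size. Two blocks share at most two experts, which lets a regularizer pay only once.

## Appendix A. Proof of Theorem 10

### A.1 The Two Norms

We use affine geometry over a finite field, as Feldman and Xiao (2014) did for a separation in private learning. Choose a prime $q\in[N/2,N]$, and identify $\mathbb F_q$ with $q$ of the experts. Let $J=\lfloor\frac17\log_2q\rfloor-1$ and $k=2^{J+1}\le q^{1/7}$.

There are distinct points $x_1,\dots,x_k\in\mathbb F_q$ for which the ratios $(x_c-x_a)/(x_b-x_a)$ are all different, as $(a,b,c)$ ranges over ordered triples of distinct indices. To see this, choose the points independently and uniformly. Equality of two such ratios is a quadratic equation, which is nontrivial by unique factorization, so it holds with probability at most $2/q$. The total probability of failure is at most $(2k^6+k^2)/q$, which is less than $1$ for large $N$.

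Affine bijections preserve these ratios. So the identity is the only affine bijection that maps three of the points into $\{x_1,\dots,x_k\}$.

Choose disjoint subsets $P_1,\dots,P_J$ of these points with $|P_j|=2^j$. A *block of order $j$* is an image of $P_j$ under an affine bijection of $\mathbb F_q$. Each of the $N$ singletons is also a block. If two blocks share three points, then their affine maps coincide, and hence so do their orders. Thus **distinct blocks share at most two experts**.

To each block $S$ we attach a set $Y_S$ of vectors supported on $S$. For a singleton, $Y_S=\{\pm\mathbf 1_S\}$. For a block of order $j$:

- In the first norm, $Y_S=\{\pm\mathbf 1_S\}$. We put $a_j=1$.
- In the second norm, $Y_S$ consists of all vectors with entries $\pm j^{-1/2}$ on $S$. We put $a_j=j^{-1/2}$.

The unit ball is the convex hull of $\bigcup_SY_S$. In both cases it contains the $\ell_1$ ball, and it contains $a_j\mathbf 1_S$ for every block $S$ of order $j$. The second ball is sign-invariant. The sum $Q=\sum_{j\le J}a_j^2$ has order $\log N$ for the first norm and $\log\log N$ for the second.

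### A.2 Proof of Part (i)

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Let $\lambda_t\ge0$, the block $S_t$ and the vector $y_t\in Y_{S_t}$ depend only on the signs before $\sigma_t$. Put
$$Z=\sum_t\sigma_t\lambda_ty_t,\qquad W=\sum_t\lambda_t^2.$$
We call $\lambda_t^2$ the *weight* of round $t$, and we ignore rounds of weight zero. We first show that
$$\mathbb E\|Z\|_\infty\le C_1\quad\text{whenever }W\le1\text{ surely},\tag{9}$$
for a universal constant $C_1$.

**Cells.** Give round $t$ *level* $h\ge0$ if the total weight spent on $S_t$, up to and including round $t$, lies in $(2^{-h-1},2^{-h}]$. A *cell* is the set of rounds with a given block and level. A cell of level $h$ has weight at most $2^{-h}$, and there are at most $2^{h+1}$ cells of that level. Number them in the order in which they begin. Let $Z^{h,m}$ be the part of $Z$ contributed by the $m$-th one, or $0$ if there is no such cell.

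Condition on the history when this cell begins, which fixes its block. If $Y_S=\{\pm\mathbf 1_S\}$, all coordinates of $Z^{h,m}$ on $S$ equal a single martingale with quadratic variation at most $2^{-h}$. Otherwise they are $2^j$ martingales, each with quadratic variation at most $2^{-h}/j$.

A martingale transform of random signs with quadratic variation at most $v$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v)}$. In both cases a union bound gives
$$\mathbb P\big(\|Z^{h,m}\|_\infty>x2^{-h/2}\big)\le4e^{-x^2/2}\qquad(x\ge2).$$
Hence $\mathbb E\|Z^{h,m}\|_\infty^4=O(4^{-h})$, and
$$\sum_h\mathbb E\max_m\|Z^{h,m}\|_\infty\le\sum_hO\big((2^{h+1}4^{-h})^{1/4}\big)=O(1).\tag{10}$$

**Primary cells.** Call a cell *primary for expert $i$* if it is the earliest cell of its level whose block contains $i$. There is at most one per level, so (10) controls the contribution of primary cells for all experts at once.

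Let $Z_i'$ be the rest of $Z_i$. Whether a cell is primary for $i$ is known when the cell begins, so $Z_i'$ is the final value of a martingale. Let $D_i$ be its quadratic variation.

Let $W_1\ge W_2\ge\cdots$ be the total weights of the blocks that contain $i$. Suppose the heaviest of them has a non-primary cell, and let $h$ be the smallest level of such a cell. Another block containing $i$ reached level $h$, so $W_2>2^{-h-1}$. The non-primary cells of the heaviest block therefore have total weight at most $2^{-h}<2W_2$. It follows that $D_i\le3\sum_{p\ge2}W_p$. Using $W_p^2\le W_1W_p$, we get
$$D_i^2\le9\sum_{p\ne p'}W_pW_{p'}.$$
A pair of distinct blocks appears in this sum for at most two experts $i$, so $\sum_iD_i^2\le18W^2\le18$. By Burkholder's (1966) inequality, $\mathbb E(Z_i')^4$ is at most a universal constant times $\mathbb ED_i^2$. Summing over $i$ gives $\mathbb E\max_i|Z_i'|=O(1)$, which proves (9).

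**General weights.** Divide the rounds into stretches according to the running total of all weights, including the current round. Stretch $0$ covers totals in $[0,1]$, and stretch $m\ge1$ covers totals in $(4^{m-1},4^m]$. Stretch $m$ has weight at most $4^m$, and its beginning is predictable. Applying (9) conditionally to each stretch, after rescaling, gives
$$\mathbb E\|Z\|_\infty\le C_1\Big(1+\sum_{m\ge1}2^m\,\mathbb P(W>4^{m-1})\Big)\le C_1\big(1+4\,\mathbb E\sqrt W\big)\le C+\tfrac12\mathbb EW,$$
where $C=C_1+8C_1^2$.

**The smoothing.** Following Pisier (1975) and Srebro et al. (2011), define
$$\Psi(\Theta)=\sup\mathbb E\big[\Phi(\Theta+Z)-W/2\big],$$
where the supremum is over all finite processes of the kind above. Then $\Psi$ is convex and $\Phi\le\Psi\le\Phi+C$. Putting one extra round in front of two nearly optimal processes shows that
$$\Psi(\Theta+\lambda y)+\Psi(\Theta-\lambda y)-2\Psi(\Theta)\le\lambda^2\qquad\text{for all }y\in\textstyle\bigcup_SY_S.$$
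The left side is convex in $y$, so the inequality holds on the whole unit ball. For every unit vector $y$, the function $\lambda\mapsto\Psi(\Theta+\lambda y)-\lambda^2/2$ is therefore concave. Together with the convexity of $\Psi$, this shows that $\Psi$ is differentiable and that $D_\Psi(\Theta+\theta,\Theta)\le\frac12\|\theta\|^2$. Hence $\kappa_R\le C$. ∎

### A.3 Proof of Part (ii)

Let $r$ be the larger of $J$ and the worst-case regret of the algorithm. We may assume $r\le\sqrt{QT}$, since otherwise we are done for large $T$. Put $M=10^4r$. For $T\ge T_0(N)$ we have $15MN\le T/2$.

Divide the last $2\lfloor T/4\rfloor$ rounds into consecutive pairs. There are at least $T/5$ pairs. Let $u$ be the noise in the second round of a uniformly random pair. Let $s_j$ be the $\lfloor q/2^j\rfloor$-th largest of the values $(u_i)_{i\in\mathbb F_q}$, so that $s_1\le s_2\le\cdots$. Let $E$ be the event $\max_{i\le N}u_i\le s_1+M$.

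**The noise is rarely large.** Choose $i\in\mathbb F_q$ uniformly and play $(M/T)e_i$ in every round. The regret is $(M/T)\sum_t(1-w_{t,i})$. At least half of the choices of $i$ have $u_i\le s_1$, and outside $E$ such an expert cannot lead. Hence $r\ge\frac M{10}\mathbb P(E^c)$, that is, $\mathbb P(E^c)\le10^{-3}$.

**Random blocks are often nearly tied.** Put $\gamma_j=4\,\mathbb E[(s_{j+2}-s_j)\mathbf 1_E]$. Then $\gamma_j\le4M$, and telescoping gives
$$\sum_{j=1}^J\gamma_j\le8M.\tag{11}$$
Fix $j\le J$. By Markov's inequality, with probability at least $0.7$ the event $E$ holds and $s_{j+2}-s_j\le\gamma_j$.

Let $S$ and $S'$ be the images of $P_j$ under two independent uniform affine bijections. The block $S$ contains a given point with probability $2^j/q$, and a given pair of points with probability at most $(2^j/q)^2$.

Condition on $u$, and let $\mu=2^j\lfloor q/2^j\rfloor/q\in[\frac12,1]$. By Bonferroni's inequality, $S$ meets the top $\lfloor q/2^j\rfloor$ coordinates in $\mathbb F_q$ with probability at least $\mu-\mu^2/2\ge3/8$. It meets the top $\lfloor q/2^{j+2}\rfloor$ with probability at most $1/4$. So $\max_Su\in[s_j,s_{j+2}]$ with probability at least $1/8$, and independently the same holds for $S'$. Also $\mathbb P(S\cap S'\ne\emptyset)\le4^j/q$.

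Let $E_j$ be the event that $E$ holds, $S$ and $S'$ are disjoint, both block maxima are at least $s_1$, and $|\max_Su-\max_{S'}u|\le\gamma_j$. For large $N$,
$$\mathbb P(E_j)\ge\frac{0.7}{64}-\frac{4^j}q\ge\frac1{100}.$$

**Near ties cause regret.** Draw $\zeta$ uniformly from $[-\gamma_j-1,\gamma_j+1]$, and set
$$\Theta^\circ=10M\,\mathbf 1_{S\cup S'}+\zeta\mathbf 1_S,\qquad y=a_j\mathbf 1_S.$$
Since $\|\Theta^\circ\|_1\le15MN\le T/2$, the adversary can reach $\Theta^\circ$ in equal steps before the pairs begin. During these steps the learner earns at most $\Phi(\Theta^\circ)$. In each pair the adversary plays $\sigma y$ and then $-\sigma y$, with a fresh uniform sign $\sigma$. Thus $\Theta_T=\Theta^\circ$.

The learner's expected reward in the first round of a pair is $0$. Averaged over pairs, its expected reward in the second round is $-\frac12\mathbb E[y_{i^+}-y_{i^-}]$, where $i^\pm$ is the chosen leader of $\Theta^\circ\pm y+u$. Adding the two optimality inequalities shows that $y_{i^+}\ge y_{i^-}$, however ties are broken.

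On $E_j$, both leaders lie in $S\cup S'$. Given $E_j$, the event $|\zeta+\max_Su-\max_{S'}u|<a_j$ has probability $a_j/(\gamma_j+1)$, and it forces $i^+\in S$ and $i^-\in S'$. Therefore
$$r\ge\frac T5\cdot\frac{a_j}2\cdot\frac1{100}\cdot\frac{a_j}{\gamma_j+1}.$$
Multiply by $\gamma_j+1$ and sum over $j$. By (11) and $J\le r$,
$$TQ\le1000\,r\,(8M+J)\le10^8r^2.$$
For large $T$ this forces $r>J$. So $r$ is the worst-case regret, and it is at least $10^{-4}\sqrt{QT}$. ∎
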